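# Auditing the Distance to Low-Degree Multicalibration: A Threshold at log log n Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-degree multicalibration replaces conditioning on a predictor's value with finitely many moment constraints per subgroup. Derhake et al. (2025) showed that the distance to full multicalibration is discontinuous in the ground truth, and hence inauditable, even with five groups on arbitrarily large domains. For the distance to degree-$r$ multicalibration, their counterexample has three points. We ask whether this second obstruction also survives on large domains.

The answer depends on the number of groups $k$. For fixed $r\ge2$ and a uniform domain of $n$ points, auditability breaks down at $k=\Theta(\log\log n)$. For $r=2$, it breaks down at $(1+o(1))\log_2\log_2 n$. Above the threshold, the distance has constant-size jumps that no change on a measure-zero set of ground truths can remove. On sufficiently large domains it can be tested with a sample size independent of $n$, and the optimal sample size is doubly exponential in $k$.

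We also locate the degree at which the continuized low-degree distance becomes the distance to intersection multicalibration. It is the maximum density of the matroid of group membership vectors.

## 1 Introduction

Multicalibration asks that a predictor be calibrated on each of several overlapping groups (Hébert-Johnson et al., 2018). Following the approach of Błasiok et al. (2023) to calibration, one can score a predictor by its $\ell_1$ distance to the nearest perfectly multicalibrated one. Derhake et al. (2025) found that this distance, $\mathrm{dMC}$, can jump by a constant under an arbitrarily small change in the ground truth. They also found a remedy. The jumps are confined to a null set, and removing them yields the distance to multicalibration on all intersections of groups, $\mathrm{dIMC}$.

Low-degree multicalibration (Gopalan et al., 2022) is a standard relaxation. Its distance, $\mathrm{dMC}^r$, is also discontinuous, as Derhake et al. showed on a three-point domain. In that example, however, the constraints outnumber the points. In applications there are only $kr$ constraints on an enormous number of predictions. This suggests two questions.

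> *(1) Does the distance to low-degree multicalibration become auditable on large domains, and at what cost?*
>
> *(2) When can its discontinuities be removed, as those of dMC can?*

### 1.1 Notation and Background

The domain $\mathcal X$ has $n$ points with masses $\mu_x>0$, and $\eta=\max_x\mu_x$. A sample consists of $\mathbf x\sim\mu$ and $\mathbf y\sim\mathrm{Ber}(p_{\mathbf x})$, where $p\in[0,1]^{\mathcal X}$ is the ground truth. Predictors are vectors in $[0,1]^{\mathcal X}$, and $\ell_1(f,g)=\sum_x\mu_x|f_x-g_x|$. Auditors must succeed with probability $2/3$.

A collection $\mathcal C$ of $k$ groups covers $\mathcal X$. Let $a_x\in\{0,1\}^k$ be the membership vector of $x$, and let $\mathrm{rk}(Y)=\dim\mathrm{span}\{a_x:x\in Y\}$. Throughout, $r\ge2$. The positive constants $C,c$, and those hidden in asymptotic notation, depend only on $r$.

**Definition 1 (Distance to Low-Degree Multicalibration).** For $S\in\mathcal C$ and $0\le j<r$, let
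$$m_{S,j}(g)=\sum_{x\in S}\mu_x\,g_x^{\,j}\,(p_x-g_x),\qquad \mathrm{err}_p(g)=\max_{S,j}|m_{S,j}(g)|.$$
A predictor $g$ is *degree-$r$ multicalibrated* if $\mathrm{err}_p(g)=0$. The $\ell_1$ distance from $f$ to the set of such predictors is $\mathrm{dMC}^r_p(f)$. Its *continuization* is
$$\widetilde{\mathrm{dMC}}{}^r_p(f)=\lim_{\delta\to0^+}\ \sup_{\ell_1(p,p')\le\delta}\mathrm{dMC}^r_{p'}(f).$$

We drop the subscript $p$ when it is clear. Since $v\mapsto v^j(p_x-v)$ is $r$-Lipschitz on $[0,1]$ and $|v^j|\le1$,
$$\mathrm{err}(f)\le r\cdot\mathrm{dMC}^r(f),\qquad |\mathrm{err}_p(g)-\mathrm{err}_{p'}(g)|\le\ell_1(p,p').\tag{1}$$
The set $\{(p,g):\mathrm{err}_p(g)=0\}$ is compact, so $\mathrm{dMC}^r_p(f)$ is lower semicontinuous in $p$.

For a tuple $w=(w_S)$ of polynomials of degree less than $r$, we write $q_x=\sum_{S\ni x}w_S$. The constraints say that $\sum_x\mu_xq_x(g_x)(p_x-g_x)=0$ for every $w$. In particular, they are preserved when $g$ and $p$ are translated or reflected together.

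We use the following facts from Derhake et al. (2025, Section 3.2 and Appendices A–C). A predictor is intersection multicalibrated exactly when it is calibrated on each class of points sharing a membership vector. There are finitely many such predictors, and all of them are degree-$r$ multicalibrated. The distance to them, $\mathrm{dIMC}_p(f)$, is 1-Lipschitz in $p$.

### 1.2 Summary of Contributions

**Large Domains Restore Auditability.** Theorem 2 shows that every instance satisfies
$$\mathrm{dMC}^r(f)\le Ck^k\,(\mathrm{err}(f)+\eta)^{1/(2(r!)^k)}.$$
Thus, when no point is heavy, small worst-group error implies that a deterministic, exactly degree-$r$ multicalibrated predictor is nearby. The jumps vanish as $\eta\to0$, and the distance can be tested with a sample size independent of $n$. Neither conclusion holds for $\mathrm{dMC}$.

**A Doubly Exponential Price.** The exponent above must be exponentially small in $k$. For $r=2$, distinguishing distance $0$ from distance $\varepsilon$ on large domains takes between
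$$(c/\varepsilon)^{2^k}\qquad\text{and}\qquad(Ck^k/\varepsilon)^{4\cdot2^k}$$
samples. For every fixed $r$ and small fixed $\varepsilon$, it takes $2^{2^{\Theta(k)}}$ (Corollary 3 and Theorem 6). By comparison, the auditor of Derhake et al. for the much stronger notion $\mathrm{dIMC}$ has sample size polynomial in $2^k$, $1/\varepsilon$ and the inverse mass of the smallest class.

**The Threshold.** With $O(\log\log n)$ groups, a constant number of points can control a constant fraction of the distance. The resulting jumps separate open sets of ground truths, so continuization does not remove them (Theorem 7). Together with Theorem 2, this places the threshold for auditability at $\Theta(\log\log n)$ groups, with leading constant one when $r=2$ (Corollary 8).

**When Intersections Return.** Let $\rho=\max_{\emptyset\ne Y\subseteq\mathcal X}|Y|/\mathrm{rk}(Y)$. If $r>\rho$, then $\widetilde{\mathrm{dMC}}{}^r=\mathrm{dIMC}$ identically. If $r<\rho$, the two differ for almost every ground truth (Theorem 10).

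### 1.3 Related Work

The closest work is Derhake et al. (2025). Their Appendix C defines $\mathrm{dMC}^r$ and gives the three-point example. A footnote there says, without proof, that their equivalence with $\mathrm{dIMC}$ has no low-degree analogue. For $r=1$, their Fibonacci construction separates worst-group error from distance by a *factor* exponential in $k$. Our construction is also a chain of groups, but the exponential loss appears in the *exponent*. We know of no earlier upper bound on $\mathrm{dMC}^r$ in terms of worst-group error for $r\ge2$.

Dwork et al. (2025) introduced distances to multicalibration in the online setting. For ordinary calibration, Qiao (2026) shows that additive estimation of the distance needs a sample size growing with the domain. Qiao and Zheng (2024) and Wang and Yang (2026) bound the effect of indivisible points on the calibration distance. Collina et al. (2026) and Noarov and Roth (2026) study the sample complexity of learning approximately multicalibrated predictors, which is a different task from certifying proximity to an exact one.

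Our upper bound adapts facial reduction (Borwein and Wolkowicz, 1981). Sturm (2000) used that method to prove Hölder error bounds for linear matrix inequalities, and showed their tightness by repeated squaring. We borrow both ideas. His theorem does not apply here, because our feasible set is nonconvex and our bounds must be uniform in $n$, $\mu$ and $p$. Replacing a mixture by a deterministic predictor follows the idea of purification (Dvoretzky et al., 1951). The monodromy argument in Appendix A is of a standard kind (see Harris, 1979), and $\rho$ is the parameter in the matroid covering theorem of Edmonds (1965).

## 2 Auditability on Large Domains

We first state the error bound and its consequences. Sections 2.1 and 2.2 treat the two sides of a dichotomy: either the error can be repaired cheaply, or the rank of the problem can be reduced cheaply. Section 2.3 combines them.

**Theorem 2.** *For every $\mu$, $p$, $\mathcal C$ and $f$,*
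$$\mathrm{dMC}^r(f)\le Ck^k\,(\mathrm{err}(f)+\eta)^{1/(2(r!)^k)}.$$

**Corollary 3.** *With the same constant $C$:*

1. $|\mathrm{dMC}^r_p(f)-\mathrm{dMC}^r_{p'}(f)|\le Ck^k(\ell_1(p,p')+\eta)^{1/(2(r!)^k)}$.
2. *Let $\delta=(\varepsilon/(Ck^k))^{2(r!)^k}$ and suppose $\eta\le\delta/2$. Then $O(\delta^{-2}\log(kr))$ samples distinguish $\mathrm{dMC}^r(f)\le\delta/(4r)$ from $\mathrm{dMC}^r(f)\ge\varepsilon$.*

*Proof.* For the first part, let $g$ attain $\mathrm{dMC}^r_p(f)$. By (1), $\mathrm{err}_{p'}(g)\le\ell_1(p,p')$. Apply Theorem 2 to $g$ under $p'$, use the triangle inequality, and then exchange $p$ and $p'$.

In the second part, the two cases give $\mathrm{err}(f)\le\delta/4$ and $\mathrm{err}(f)\ge\delta/2$. Each $m_{S,j}(f)$ is the mean of $\mathbb 1[\mathbf x\in S]f_{\mathbf x}^j(\mathbf y-f_{\mathbf x})\in[-1,1]$. Hoeffding's inequality and a union bound finish the proof. ∎

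For nonempty $Y\subseteq\mathcal X$, let $P_Y$ be the set of predictors equal to $p$ outside $Y$. Choose $\mathrm{rk}(Y)$ groups whose indicators are linearly independent on $Y$. Let $m(g)\in\mathbb R^D$ list their moments $m_{S,j}(g)$, where $D=r\cdot\mathrm{rk}(Y)$. A predictor $g\in P_Y$ is degree-$r$ multicalibrated exactly when $m(g)=0$. Let $K_Y$ be the convex hull of $m(P_Y)$, which is compact.

### 2.1 Repairing the Error Exactly

**Lemma 4.** *Let $\lambda\in(0,1]$. If $K_Y\supseteq[-\lambda,\lambda]^D$, then every $f\in P_Y$ satisfies $\mathrm{dMC}^r(f)\le Ck^6(\mathrm{err}(f)+\eta)/\lambda$.*

We use the Steinitz lemma in the form of Grinberg and Sevast'yanov (1980): vectors of norm at most $1$ in a $d$-dimensional normed space that sum to zero can be ordered so that every partial sum has norm at most $d$.

*Proof.* Vectors carry the sup norm. By Carathéodory's theorem, each of the points $0,\pm\lambda e_1,\dots,\pm\lambda e_D$ is a convex combination of $D+1$ points of $m(P_Y)$. List the predictors involved as $g^1,\dots,g^N$, where $N=O(D^2)$, and put $g^0=f$.

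Each $z\in Q=[-\lambda/D,\lambda/D]^D$ is the convex combination giving weight $z_i^{\pm}/\lambda$ to $\pm\lambda e_i$ and the remaining weight to $0$. Hence there is a probability vector $\alpha(z)$, continuous in $z$, with $\sum_{j=1}^N\alpha_j(z)m(g^j)=z$.

Write $m(g)=\sum_{x\in Y}\mu_x\psi_x(g_x)$, where $\psi_x$ takes values in $[-1,1]^D$. Define
$$u_x=\mu_x\big(1,\psi_x(g^0_x),\dots,\psi_x(g^N_x)\big).$$
These vectors have dimension $O(D^3)$ and norm at most $\eta$. Subtract their mean and order $Y$ by the Steinitz lemma. In this order, give the points consecutive slots of length $1/|Y|$ in $[0,1]$. Every interval $J\subseteq[0,1]$ then satisfies
$$\sum_{x:\ \mathrm{slot}(x)\subseteq J}u_x=|J|\sum_{x\in Y}u_x+O(D^3\eta).\tag{2}$$

Fix $\theta\in(0,1]$. For $z\in Q$, cut $[0,1]$ into consecutive intervals $J_0,\dots,J_N$ of lengths $1-\theta,\theta\alpha_1(z),\dots,\theta\alpha_N(z)$. Define $G(z)\in P_Y$ by
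$$G(z)_x=|Y|\sum_{j=0}^N|J_j\cap\mathrm{slot}(x)|\;g^j_x\qquad(x\in Y).$$
This predictor is continuous in $z$, and it equals $g^j$ on the slots inside $J_j$. At most $N$ slots lie in no single interval. By (2),
$$m(G(z))=(1-\theta)m(f)+\theta z+O(D^5\eta),\qquad \ell_1(f,G(z))\le\theta+O(D^3\eta).$$

Take $\theta=D(\mathrm{err}(f)+CD^5\eta)/\lambda$ with $C$ large. If $\theta>1$, the lemma is trivial. Otherwise $z\mapsto z-m(G(z))/\theta$ maps $Q$ continuously into itself. At a fixed point, which exists by Brouwer's theorem, $m(G(z))=0$. ∎

### 2.2 Reducing the Rank

When $K_Y$ is thin, the next lemma shows that $f$ is already close to $p$ outside a set of lower rank. The key fact is that the space of weight polynomials is closed under differentiation.

**Lemma 5.** *Let $\lambda\in(0,1]$. Suppose that $K_Y\not\supseteq[-\lambda,\lambda]^D$ and that $f\in P_Y$ has $\mathrm{err}(f)\le\lambda$. Then some $Y'\subset Y$ with $\mathrm{rk}(Y')<\mathrm{rk}(Y)$ satisfies*
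$$\sum_{x\in Y\setminus Y'}\mu_x|p_x-f_x|\le Ck\cdot k!\,\lambda^{1/r!}.$$

*Proof.* Sums are over $Y$, and $\|\cdot\|$ denotes the sum of the absolute values of coefficients. Separate a point of the cube from $K_Y$. This gives polynomials $w=(w_S)$, indexed by the chosen groups, with $\|w\|=1$ and
$$\sum_x\mu_xH_x\le\lambda,\qquad\text{where } H_x=\max_{v\in[0,1]}q_x(v)(p_x-v)\ge0.$$
Let $d_x=p_x-f_x$ and $E_j=\sum_x\mu_x|q_x^{(j)}(f_x)\,d_x|$. We prove by induction that
$$E_j\le C\lambda^{1/(j+1)!}\qquad(0\le j<r).\tag{3}$$

For $e\in\{0,1\}$, put $t_x=(e-f_x)^jq_x^{(j)}(f_x)\,d_x$. The polynomials $(e-v)^jw_S^{(j)}(v)$ have degree less than $r$ and total norm $O(1)$. Hence $|\sum_x\mu_xt_x|\le C\lambda$, and so
$$\sum_x\mu_x|t_x|\le2\sum_x\mu_xt_x^++C\lambda.\tag{4}$$
For $j=0$ we have $t_x\le H_x$, which proves (3).

For $j\ge1$, let $\tau=\lambda^{1/(j+1)!}$. If $|d_x|<2\tau$, then $t_x\le C\tau$. Otherwise, let $v=f_x+\tau(e-f_x)\in[0,1]$. Then $d_x/(p_x-v)\in(0,2]$, so $q_x(v)d_x\le2H_x$. Taylor expansion at $f_x$ gives
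$$\frac{\tau^j}{j!}\,t_x\le2H_x+\sum_{i<j}|q_x^{(i)}(f_x)\,d_x|+C\tau^{j+1}.$$
Combining the two cases with the inductive hypothesis,
$$\sum_x\mu_xt_x^+\le C\tau^{-j}\lambda^{1/j!}+C\tau=O(\tau).$$
Now add (4) for $e=0$ and $e=1$, and use $f_x^j+(1-f_x)^j\ge2^{-j}$. This proves (3).

A polynomial $q$ of degree less than $r$ satisfies $\|q\|\le C\sum_{j<r}|q^{(j)}(v)|$ for every $v\in[0,1]$. Therefore
$$\sum_x\mu_x\|q_x\|\,|d_x|\le C\lambda^{1/r!}.$$
The set $Y'=\{x\in Y:\|q_x\|<1/(k\cdot k!)\}$ thus satisfies the claimed inequality.

Suppose that $\mathrm{rk}(Y')=\mathrm{rk}(Y)=\ell$. Then $\ell$ of the polynomials $q_x$ with $x\in Y'$ arise from $w$ through an invertible $0/1$ matrix. By Cramer's rule, the entries of its inverse are at most $(\ell-1)!$ in absolute value. This gives $\|w\|<\ell^2(\ell-1)!/(k\cdot k!)\le1$, a contradiction. ∎

### 2.3 Completing the Proof of Theorem 2

Let $R=r!$ and $z=(\mathrm{err}(f)+\eta)^{1/(2R^k)}$. Choose $\Lambda=Ck\cdot k!\ge2$ so that the bound in Lemma 5 is at most $\Lambda\lambda^{1/R}/2$. We show that $\mathrm{dMC}^r(f)=O(k^6\Lambda z)$, which is $O(k^kz)$. We may assume $\Lambda z\le1$. Define
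$$\delta_i=\Lambda z^{1+R+\dots+R^{k-i}}\quad(0\le i\le k),\qquad\lambda_i=(\delta_{i+1}/\Lambda)^R\quad(0\le i<k).$$
Then $\delta_i=\Lambda z\lambda_i\le\lambda_i$ and $\delta_i\le\delta_{i+1}/2$. Also $\mathrm{err}(f)+\eta\le\delta_0$.

Starting from $Y_0=\mathcal X$ and $f^0=f$, we maintain
$$f^i\in P_{Y_i},\qquad\mathrm{rk}(Y_i)\le k-i,\qquad\mathrm{err}(f^i)+\eta\le\delta_i.$$
If $Y_i$ is empty, then $f^i=p$ and we stop. If $K_{Y_i}$ contains $[-\lambda_i,\lambda_i]^D$, then Lemma 4 gives $\mathrm{dMC}^r(f^i)\le Ck^6\Lambda z$ and we stop.

Otherwise, take $Y_{i+1}$ from Lemma 5, and obtain $f^{i+1}$ by resetting $f^i$ to $p$ on $Y_i\setminus Y_{i+1}$. This moves the predictor by at most $\delta_{i+1}/2$. It changes each moment by at most the same amount, so the invariant is preserved.

The process stops by step $k$, and the resets cost at most $\delta_k=\Lambda z$ in total. ∎

## 3 Barriers to Auditing

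We now show that both terms in Theorem 2 need an exponentially small exponent. Section 3.1 builds a chain of groups that repeatedly takes the square root of a bias. Sections 3.2 and 3.3 supply it with two different inputs. All marginals in this section are uniform.

**Theorem 6.** *Let $k\ge2(r-1)$ and $0<\varepsilon\le c$. For every sufficiently large $n$, there are a collection of at most $k$ groups and a predictor $f$ for which distinguishing $\mathrm{dMC}^r(f)=0$ from $\mathrm{dMC}^r(f)\ge\varepsilon$ requires*
$$\Omega\Big((c/\varepsilon)^{2^{\lfloor k/(r-1)\rfloor}}\Big)\ \text{ samples.}$$

**Theorem 7.** *Let $L\ge1$ and $n\ge C2^L$. There are a collection of at most $(r-1)L+C$ groups, a predictor $f$ and a ground truth $p^\circ$ such that every neighborhood of $p^\circ$ contains:*

1. *a nonempty open set of ground truths on which $\mathrm{dMC}^r(f)\le C/n$;*
2. *a nonempty open set of ground truths on which $\mathrm{dMC}^r(f)\ge c\,n^{-2^{-L}}$.*

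The continuization obeys the same bounds on these open sets. Moreover, for large $n$, no continuous function of $p$ agrees with $\mathrm{dMC}^r_p(f)$ almost everywhere.

**Corollary 8.** *Fix a sufficiently small $\varepsilon>0$. Let $k^*(n)$ be the largest $k$ such that, for every $f$ and every collection of at most $k$ groups on $n$ uniform points, some finite sample size suffices to estimate $\mathrm{dMC}^r_p(f)$ within $\varepsilon$ for all $p$. Then $k^*(n)=\Theta(\log\log n)$. For $r=2$, $k^*(n)=(1+o(1))\log_2\log_2n$.*

*Proof.* Fix $\zeta>0$ and let $k\le(1-\zeta)\log_{r!}\log_2n$. Learn $\hat p$ with $\ell_1(p,\hat p)\le1/n$ and output $\mathrm{dMC}^r_{\hat p}(f)$. By Corollary 3, the error is at most $Ck^k\exp(-\Omega(\log^\zeta n))=o(1)$.

Conversely, take $L=\lceil\log_2\log_2n\rceil$ in Theorem 7. There are then arbitrarily close ground truths whose distances differ by at least $c/2-o(1)$. For any fixed sample size, the total variation distance between the corresponding samples can be made arbitrarily small. ∎

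### 3.1 Amplifying a Small Bias

The idea is easiest to see for $r=2$. Suppose a group consists of an input set and a block of $M$ points on which $p$ is constant. If the input has total bias $\beta$, the constraints force $\sum(p_x-f_x)^2\asymp\beta$ on the block. This is achieved by deviations of size about $\sqrt{\beta/M}$, upward on half of the block and downward on the other half. One half then has bias about $\sqrt{M\beta}$ and can be the input of the next group. For larger $r$, we run $r-1$ blocks in parallel.

Define *low centers* $b_j=\frac15+\frac j{10r}$ and *high centers* $1-b_j$, for $1\le j<r$. Let $\gamma\le1/(40r)$ be a small positive constant. A *low signal of strength $\beta$* is a disjoint union $I=I_1\cup\dots\cup I_{r-1}$ such that, for every $j$,

- $f$ takes a single value $v_j$ on $I_j$, with $|v_j-b_j|\le\gamma$, and
- $\sum_{x\in I_j}(f_x-p_x)=\beta$.

A *high signal* is a low signal for $(1-f,1-p)$.

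**Lemma 9.** *The following holds if $\gamma=\gamma(r)$ is small enough. Let $I$ be a low signal of strength $\beta$. Let $B$ be a disjoint set of at least $3M$ points on which $p$ equals a high center $b$, and let $O\subset B$ have $M$ points. Suppose that*
$$1/\gamma\le\beta\le\gamma M,\qquad s\ge0,\qquad Ms^2\le\gamma\beta.$$
*Then $f$ can be defined on $B$, with values in $(0,1)$ and with $f=b-s$ on $O$, so that the $r$ constraints of the group $I\cup B$ hold. Moreover, their Jacobian with respect to the values on $B\setminus O$ has rank $r$.*

*Proof.* Let $\Delta_j=b-v_j\in[1/3,2/3]$. Using the weights $(b-v)^{l-1}$, the constraints read
$$\sum_{x\in B}(b-f_x)^l=\beta\sum_j\Delta_j^{\,l-1}\qquad(1\le l\le r).$$
Introduce unknowns $z,u_1,\dots,u_{r-1}$. Let $b-f$ equal $s$ on $O$, equal $-s+\beta z/M$ on $M$ further points, equal $u_j$ on $n_j=\lfloor\beta/\Delta_j\rfloor$ points for each $j$, and vanish elsewhere. There is room because $\sum_jn_j\le3r\gamma M\le M$. After division by $\beta$, the constraints become
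$$\frac M\beta\Big(s^l+\big(-s+\tfrac{\beta z}M\big)^l\Big)+\sum_j\frac{n_j}\beta\,u_j^{\,l}=\sum_j\Delta_j^{\,l-1}.$$

For $l=1$, the first term is $z$. For $l\ge2$ and $|z|\le1$, this term and its derivative in $z$ are $O(\gamma)$, because $s$, $\beta/M$ and $Ms^2/\beta$ are all at most $\gamma$. Also $|n_j/\beta-1/\Delta_j|\le\gamma$. Put $\bar\Delta_j=b-b_j$. On $[-1,1]^r$, our system is therefore within $O(\gamma)$ in $C^1$ norm of
$$z\,\mathbb 1[l=1]+\sum_ju_j^{\,l}/\bar\Delta_j=\sum_j\bar\Delta_j^{\,l-1}\qquad(1\le l\le r).$$

This system depends only on $r$ and $b$, and it has the solution $z=0$, $u_j=\bar\Delta_j$. Its Jacobian there is block triangular, with diagonal blocks $1$ and $(l\bar\Delta_j^{\,l-2})_{l\ge2,\,j}$. The latter is a rescaled Vandermonde matrix with distinct nodes, so it is invertible. A nondegenerate solution persists under $C^1$-small perturbations, and there are only $r-1$ choices of $b$. For small $\gamma$, all resulting values of $f$ are close to centers and so lie in $(0,1)$. ∎

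By reflection, the lemma also holds with low and high exchanged.

**The chain.** Fix $L\ge1$, $n\ge6r2^L$ and $\xi\in(0,1]$. For $0\le i\le L$, set
$$M_i=2^i\Big\lfloor\frac n{6r2^L}\Big\rfloor,\qquad s_i=\frac\gamma2\,\xi^{2^{L-i}},\qquad\beta_i=M_is_i.$$
Suppose we are given a *seed* of at most $6(r-1)M_0$ points that contains a low signal $I^0$ of strength $\beta_0\ge1/\gamma$.

For $1\le i\le L$ and $1\le j<r$, create a block $B_{i,j}$ of $3M_i$ points, with a subset $O_{i,j}$ of $M_i$ points. On this block, let $p=1-b_j$ if $i$ is odd and $p=b_j$ if $i$ is even. Put $I^i=\bigcup_jO_{i,j}$. The groups of the chain are the $(r-1)L$ sets $I^{i-1}\cup B_{i,j}$. The seed and the blocks use at most $n$ points, and we add any remaining points to $B_{1,1}$.

We have $M_is_i^2=\gamma\beta_{i-1}$ and $1/\gamma\le\beta_{i-1}\le\gamma M_i$. Applying Lemma 9 for $i=1,\dots,L$ therefore defines $f$ on all blocks, and makes $I^i$ a signal of strength $\beta_i$, alternately high and low. We now fix this $f$. It has two properties.

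**(On)** The predictor $f$ satisfies all constraints of the chain. If $p$ and the predictions on $I^0$ are perturbed slightly, the constraints can be restored by a small change to $f$ on the blocks. This follows from the implicit function theorem, since $B_{i,j}\setminus O_{i,j}$ meets only one group.

**(Off)** Change the ground truth on the seed arbitrarily. Suppose $g$ satisfies the constraints of the chain and equals the new ground truth on $I^0$. Then
$$\ell_1(f,g)\ge c_0\xi,\qquad\text{where }c_0=\gamma/(24r).$$
Indeed, suppose $g=p$ on $I^{i-1}$, and let $b$ be the value of $p$ on $B_{i,j}$. The weight $b-v$ gives $\sum_{x\in B_{i,j}}(b-g_x)^2=0$. By induction, $g=p$ on every block. Hence $\ell_1(f,g)\ge M_Ls_L/n\ge c_0\xi$.

### 3.2 Proof of Theorem 6

Take $L=\lfloor k/(r-1)\rfloor-1$ and $\xi=\varepsilon/c_0$. Let $n$ be large enough that $\beta_0\ge1/\gamma$. The seed consists of $r-1$ disjoint groups of $2M_0$ points each, with $f=b_j$ on the $j$th. The total number of groups is $(r-1)(L+1)\le k$.

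Let $p$ equal $b_j-s_0$ on one half of the $j$th seed group and $b_j+s_0$ on the other half. The first halves form the signal $I^0$. The predictor $f$ is calibrated on each seed group, so $\mathrm{dMC}^r_p(f)=0$ by (On).

Let $p'$ equal $b_j$ on the whole $j$th seed group and agree with $p$ on the blocks. Under $p'$, the weight $b_j-v$ forces every degree-$r$ multicalibrated predictor to equal $p'$ on the seed. So $\mathrm{dMC}^r_{p'}(f)\ge\varepsilon$ by (Off).

The KL divergence between one sample under $p$ and one under $p'$ is $O(s_0^2)$. By Pinsker's inequality, distinguishing them takes $\Omega(s_0^{-2})=\Omega(\xi^{-2^{L+1}})$ samples. ∎

Since $\mathrm{err}_{p'}(f)\le s_0$, this instance also shows that the exponent in Theorem 2 cannot exceed $2^{-L}$.

### 3.3 Proof of Theorem 7

**A switch.** A *switch* has points $x_1,\dots,x_{r+3}$ and two groups, $\{x_1,x_2\}$ and $\{x_2,\dots,x_{r+3}\}$. We write its ground truth $\omega$ and its predictions $g$ as offsets from a low center. By translation invariance, the constraints do not depend on the center. Those of the first group imply
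$$(g_1-g_2)(\omega_1-g_1)=0.$$
Thus either $g_1=\omega_1$, or $g_1=g_2=(\omega_1+\omega_2)/2$. Let $W\subseteq\mathbb R^{r+3}$ be the set of $\omega$ for which the constraints of both groups have a real solution with $g_1=g_2$.

Let $h=1/(20r)$. When $\|\omega\|_\infty\le2h$, every real solution gives valid predictions. Indeed, on each group $\sum g_i(\omega_i-g_i)=0$, so Cauchy–Schwarz gives $|g_i|\le2h\sqrt{r+2}\le0.1$. Define
$$\omega^0=h\big(-1,1,-1,\tfrac1r,\tfrac2r,\dots,\tfrac rr\big),\qquad\omega^1=h(-1,1,1,\dots,1).$$

At $\omega^0$ there is a solution with $g_1=g_2=g_3=0$ and $g_i=\omega^0_i$ for $i\ge4$. The Jacobian of the second group's constraints in $g_4,\dots,g_{r+3}$ is an invertible Vandermonde matrix, up to sign. Hence $\omega^0$ is interior to $W$.

At $\omega^1$, the ground truth is constant on the second group, which forces $g_2=h\ne0$. Hence $\omega^1\notin W$.

Let $\omega^\alpha=(1-\alpha)\omega^0+\alpha\omega^1$. Let $\alpha^*>0$ be the least $\alpha\in[0,1]$ for which $\omega^\alpha$ is not interior to $W$.

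**Instance definition.** The seed consists of $N=\lceil1/(\gamma h)\rceil$ disjoint switches at each low center $b_j$, with $f=b_j$ on them. It has $O(1)$ points and groups. Let $p^\alpha$ give every switch the offsets $\omega^\alpha$.

For every $\alpha$, the copies of $x_1$ form a low signal $I^0$ of strength $\beta_0=Nh\in[1/\gamma,2/\gamma]$. Attach the chain with
$$\xi^{2^L}=2\beta_0/(\gamma M_0).$$
For $n\ge C2^L$, the seed fits and $n^{-2^{-L}}\le\xi\le1$. Set $p^\circ=p^{\alpha^*}$.

**Small distance.** Take $\alpha<\alpha^*$ arbitrarily close to $\alpha^*$. For every ground truth close enough to $p^\alpha$, the offsets of each switch lie in $W$. Choose a solution with $g_1=g_2$ in each switch. Its value at $x_1$ is close to $b_j$, so (On) extends these solutions to the chain with arbitrarily small changes to $f$. The seed has mass $O(1/n)$. Hence $\mathrm{dMC}^r(f)\le C/n$ on a neighborhood of $p^\alpha$.

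**Large distance.** Take $\omega\notin W$ arbitrarily close to $\omega^{\alpha^*}$, and give these offsets to every switch. Every degree-$r$ multicalibrated predictor then equals the ground truth on $I^0$. By (Off), $\mathrm{dMC}^r(f)\ge c_0\xi$. By lower semicontinuity, the distance exceeds $c_0\xi/2$ on a neighborhood of this ground truth. ∎

## 4 Continuization and Intersection Multicalibration

Theorem 7 shows that continuization can fail at every fixed degree. We now fix the groups and ask at which degree it recovers $\mathrm{dIMC}$. Recall that $\rho=\max_{Y\ne\emptyset}|Y|/\mathrm{rk}(Y)$.

**Theorem 10.** *Fix any marginal $\mu$ and collection $\mathcal C$.*

1. *If $r>\rho$, then for almost every $p$, every degree-$r$ multicalibrated predictor is intersection multicalibrated. Consequently, $\widetilde{\mathrm{dMC}}{}^r_p(f)=\mathrm{dIMC}_p(f)$ for all $p$ and $f$.*
2. *If $r<\rho$, then for almost every $p$ there is an $f$ with $\widetilde{\mathrm{dMC}}{}^r_p(f)=0<\mathrm{dIMC}_p(f)$.*

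The three-point example of Derhake et al. has $\rho=3/2$. Its discontinuity is therefore removable at every degree $r\ge2$, unlike those of Theorem 7.

The proof is a dimension count over $\mathbb C$. For $T\subseteq\mathcal X$, let $V$ be the set of $v\in\mathbb C^T$ whose entries are distinct at points with the same membership vector. Define the linear map
$$\Phi_T(v):\mathbb C^{kr}\to\mathbb C^T,\qquad w\mapsto(q_x(v_x))_{x\in T}.$$
Let $V_\kappa\subseteq V$ be the set on which its rank is $|T|-\kappa$. The proof of the next lemma is in Appendix A.

**Lemma 11.** *If $|F|\le r\cdot\mathrm{rk}(F)$ for all $F\subseteq T$, then $V_0$ is nonempty and Zariski open. If the inequality is strict for all nonempty $F$, then also $\dim V_\kappa+\kappa<|T|$ for every nonempty $V_\kappa$ with $\kappa\ge1$.*

*Proof of Theorem 10.* (1) Let $g$ be degree-$r$ multicalibrated but not intersection multicalibrated. Partition $\mathcal X$ into cells according to the pair $(a_x,g_x)$. Let $T$ contain one point from each cell, and put $v=g|_T\in V$. For $x\in T$, let $\nu_x$ be the mass of its cell, and let $\bar p_x$ be the mean of $p$ on that cell.

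The vector $d_x=\nu_x(\bar p_x-v_x)$ is nonzero, and the constraints say that $\Phi_T(v)^\top d=0$. Hence $v\in V_\kappa$ for some $\kappa\ge1$. By Lemma 11, such pairs $(v,d)$ form a constructible set of dimension less than $|T|$. It follows that $\bar p=(v_x+d_x/\nu_x)_x$ satisfies a nonzero polynomial equation depending only on $\mu$, $\mathcal C$ and the partition.

The map $p\mapsto\bar p$ is a linear surjection, and there are finitely many partitions. So the exceptional $p$ form a null set. Thus $\mathrm{dMC}^r\le\mathrm{dIMC}$ everywhere, with equality on a dense set of ground truths. Continuity of $\mathrm{dIMC}$ gives the last claim.

(2) Take a minimal $T$ with $|T|>r\cdot\mathrm{rk}(T)$, and remove one point to get $T'$. By Lemma 11, for almost every $p\in(0,1)^{\mathcal X}$ the map $\Phi_{T'}(p|_{T'})$ has rank $|T'|\ge r\cdot\mathrm{rk}(T)$.

On $P_T$, the constraints reduce to $r\cdot\mathrm{rk}(T)$ equations in $|T|$ unknowns. Their Jacobian at $g=p$ has the same rank as $\Phi_T(p|_T)$, so it is surjective. The solutions near $p$ therefore form a manifold of positive dimension, along which the Jacobian remains surjective.

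Choose $f$ on this manifold outside the finite set of intersection multicalibrated predictors. Then $\mathrm{dIMC}_p(f)>0$. By the implicit function theorem, $\mathrm{dMC}^r_{p'}(f)\to0$ as $p'\to p$. ∎

## 5 Conclusions and Future Work

The distances to full and to low-degree multicalibration fail to be auditable for different reasons. The jumps of $\mathrm{dMC}$ persist on large domains, but continuization removes them. The jumps of $\mathrm{dMC}^r$ can survive continuization, but they shrink as the domain grows. The domain size needed, like the sample size, is doubly exponential in the number of groups.

Three questions remain. First, our Hölder exponents match up to a constant factor only for $r=2$. For larger $r$, the base of the exponential lies between $2^{1/(r-1)}$ and $r!$. Second, Theorem 10 does not decide the boundary case $r=\rho$. Third, the chain of Section 3 is carefully designed, and it would be useful to know which natural collections admit an exponent independent of $k$.

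## Appendix A: Proof of Lemma 11

Let $Z=\{(v,w)\in V\times\mathbb C^{kr}:\Phi_T(v)w=0\}$. We count its dimension through both projections.

The part $Z_\kappa$ lying over a nonempty $V_\kappa$ has
$$\dim Z_\kappa=\dim V_\kappa+kr-|T|+\kappa.\tag{5}$$
For the other projection, let $F(w)=\{x\in T:q_x\equiv0\}$. The $w$ with $F(w)=F$ lie in a subspace of dimension $r(k-\mathrm{rk}(F))$. Their fibers have dimension at most $|F|$, since for $x\notin F$ the value $v_x$ is a root of a nonzero polynomial. This part of $Z$ therefore has dimension at most
$$kr+|F|-r\cdot\mathrm{rk}(F).\tag{6}$$
Thus $\dim Z\le kr$. The set $V_\kappa$ on which the rank is largest is Zariski open and has dimension $|T|$. By (5), it has $\kappa=0$. This proves the first claim.

Now assume the strict inequalities. Let $U$ be the nonempty Zariski open set of $w$ for which every $q_x$, $x\in T$, has degree $r-1$ and simple roots. Let $Z_U$ be the part of $Z$ over $U$. Then $\dim(Z\setminus Z_U)<kr$. This follows from (6) when $F(w)\ne\emptyset$, and from finiteness of the fibers otherwise.

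It suffices to show that $Z_U$ is irreducible. In that case the open set $Z_0$, which has dimension $kr$, meets $Z_U$. Hence $\dim(Z\setminus Z_0)<kr$, and (5) gives the second claim.

Write $q_a$ for the polynomial shared by the points with membership vector $a$. The set $Z_U$ is a finite covering space of the connected manifold $U$. Its fiber consists of the ways to assign, for each $a$, distinct roots of $q_a$ to the points of $T$ with vector $a$. Loops in $U$ permute the roots through a subgroup $G\le\prod_aS_{r-1}$. We show that $G$ is the whole product. This is trivial for $r=2$, so let $r\ge3$.

First, $G$ maps onto each factor. The map $w\mapsto q_a$ is a linear surjection, and every permutation of the roots of $q_a$ is realized by a loop of polynomials. A lift of this loop can be perturbed to avoid the complement of $U$, which has real codimension at least two.

Second, fix $q_a$ to have degree $r-1$, one double root and otherwise simple roots. Any two distinct nonzero $0/1$ vectors are linearly independent, so each other $q_{a'}$ still ranges over all polynomials. For a generic $w$ with this $q_a$, all the others therefore have degree $r-1$ and simple roots. Take a small loop around this $w$ along which the constant term of $q_a$ circles its value. It induces a transposition in the factor $a$ and the identity in every other factor. By the first step, its conjugates in $G$ generate the factor $a$.

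So $G$ acts transitively on the fiber. Hence $Z_U$ is connected and, being smooth, irreducible. ∎
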